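# The Value Functions of Linear One-Sector Incentive Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rustichini proved that the value function of an incentive constrained problem is upper semicontinuous, and that it can be approximated by value iteration and by finite horizon truncations. We ask whether more is true in a very simple case: one capital good with free disposal, finitely many linear techniques, discounted linear utility, and an outside option which is a concave piecewise linear function of the action.

For every discount factor and every state space $[0,\bar s]$ with $\bar s>1$, we construct a one-parameter family of such problems, of fixed size, whose value functions restricted to $[0,1]$ are *all* the nondecreasing upper semicontinuous functions from $[0,1]$ to $[0,1]$. With rational data, the functions from $[0,1]$ to $[0,1]$ that occur are exactly the nondecreasing upper semicomputable ones. In one rational problem both approximation methods converge more slowly than any computable rate.

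## 1 Introduction

In an incentive constrained problem the continuation value of a plan must never fall below the value of an outside option. Rustichini [11] showed that these problems can be solved by dynamic programming on the original state space. The cost is that one works with upper semicontinuous functions, and with an operator that is not a contraction. The value function is then a decreasing limit, with no estimate of the error.

Some loss of regularity is known to be necessary. In the resource game of Benhabib and Rustichini [2], utility and technology are concave and yet the value function jumps. One may still expect simple primitives to give simple value functions. With one state variable and piecewise linear data, for instance, one might hope that the jumps are isolated, that the function is regular between them, and that the error of an approximation can be bounded.

We show that none of this is true. In a linear one-sector model with a concave piecewise linear outside option, the value function can be *any* nondecreasing upper semicontinuous function, exactly, on all of the state space except an arbitrarily short interval at the top. The number of techniques does not depend on the function, which is selected by one real parameter. When the data are rational there is precisely one further restriction: the function must be approximable from above by an algorithm.

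Results of this type in growth theory go back to Boldrin and Montrucchio [3], who obtain any smooth map as an optimal policy when the discount factor is small. Their primitives are built from the target function. Ours consist of finitely many numbers, and the discount factor is given. For piecewise affine control, Cordiano, He and De Schutter [5] have recently shown that the value function may have infinitely many pieces on a compact set. Koiran, Cosnard and Garzon [8] simulate Turing machines by piecewise affine maps of the plane, and Löfberg [9] proves that stability is undecidable for linear predictive control. These results do not identify the class of possible value functions.

The closest result in form is that of Hochman and Meyerovitch [7]: the entropies of multidimensional shifts of finite type are the nonnegative numbers computable from above. We take from them the idea of running a machine forever in order to eliminate excessive values. We also use Minsky's [10] coding of counters by prime factors, and the treatment of continuation values as promises from Abreu, Pearce and Stacchetti [1].

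The difficulty specific to our problem is lack of room. One state variable and one promise must carry an arbitrary real initial stock, an arbitrary real claim to utility, and the memory of a machine. Neither variable is reliable, because the agent may discard capital, deliver more than was promised, and mix techniques. Most of the proof shows that these deviations never pay.

### 1.1 Examples of value functions

By theorem 2.4, each of the following is the value function on $[0,1]$ of a problem with finitely many rational coefficients, for any rational discount factor.

The first is $\sum_{n\ge1:\,q_n\le s}2^{-n}$, where $(q_n)$ is an effective list of the rationals in $[0,1]$. It jumps at every positive rational and grows only by jumps. The second is the Cantor function, which is continuous and not constant, although the marginal value of capital is zero almost everywhere. The third is $s^2$, which is strictly convex although every primitive is linear or concave. The last is a constant that no algorithm can compute, which we use in section 4.

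## 2 The linear one-sector problem

The state space is $S=[0,\bar s]$ and the discount factor is $\beta\in(0,1)$. One unit of labour is divided among finitely many *techniques*. Per unit of labour, technique $i$ uses $k_i\in S$ units of capital, leaves $y_i\in S$ units for the next period, and gives utility $u_i\in\mathbf R$. At least one technique has $k_i=0$. The action set $A$ is the simplex of labour allocations, and

$$G(s)=\{a\in A:k\cdot a\le s\},\qquad F(s,a)=y\cdot a .$$

A sequence of actions is *feasible* from $s_0$ if $a_t\in G(s_t)$ for all $t$, where $s_{t+1}=F(s_t,a_t)$. The outside option $D$ is the minimum of finitely many linear functions of $a$. A feasible sequence is *incentive compatible* if

$$U_t\equiv\sum_{\tau\ge t}\beta^{\tau-t}\,u\cdot a_\tau\ \ge\ D(a_t)\quad\text{for all }t\ge0. \tag{2.1}$$

**Definition 2.1** *The linear one-sector problem at $s$ is to maximise $U_0$ over the incentive compatible sequences from $s$. Its value is $J^*(s)$, with $\sup\emptyset=-\infty$. The value without the constraint (2.1) is $J_0(s)$. The problem is rational if $\beta$, $\bar s$ and all coefficients are rational.*

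The data are continuous, the sets compact and the utility discounted, so assumptions (A.1) to (A.5) of [11] hold.

### 2.1 Basic properties of the value function

A subset of $\mathbf R^n$ is *effectively open* if it is the union of a family of open boxes with rational corners that an algorithm can enumerate. We use two standard facts (see [12]). The inverse image of such a set under a computable map with effectively open domain is effectively open. The compact rational boxes, possibly degenerate, contained in such a set can be enumerated.

**Definition 2.2** *A function $\varphi$ on a compact rational box $Q$ is upper semicomputable if $\{(x,v):v>\varphi(x)\}$ is the intersection of $Q\times\mathbf R$ with an effectively open set.*

Let $V=\max_iu_i/(1-\beta)$. The approximation with horizon $n$ replaces $U_n$ by $V$, both in the objective and in (2.1), and imposes the constraints for $t<n$ only. This is the approximation of [11, section 4] with a constant terminal function. We denote its value by $J^{n,*}$.

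**Lemma 2.3** *$J^{n,*}$ decreases pointwise to $J^*$. The function $J^*$ is nondecreasing and upper semicontinuous. In a rational problem it is upper semicomputable.*

**Proof.** Since $u\cdot a+\beta V\le V$, we have $J^{n,*}\ge J^{n+1,*}\ge J^*$. If $J^{n,*}(s)\ge v$ for all $n$, any cluster point of the maximisers is incentive compatible and has utility at least $v$. This gives convergence. All these functions are nondecreasing, because a sequence of actions feasible from $s$ is feasible from any larger stock.

The inequality $U_t\ge D(a_t)$ holds if and only if it holds for one of the linear pieces of $D$. Hence $\{(s,v):v\le J^{n,*}(s)\}$ is a finite union of projections of polyhedra, and so a finite union of closed polyhedra. For rational data these can be computed by Fourier–Motzkin elimination. The set $\{v>J^*(s)\}$ is the union over $n$ of the complements of these sets. ∎

### 2.2 The characterisation

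Apart from its effective form, lemma 2.3 is essentially contained in [11]. Our main result is its converse.

**Theorem 2.4** *Let $\beta\in(0,1)$ and $\bar s>1$, and consider linear one-sector problems with this discount factor and state space $[0,\bar s]$.*

1. *There is a family of problems indexed by $\theta\in[0,1]$, with a fixed number of techniques and of pieces of $D$, and with coefficients affine in $\theta$, such that the restrictions of $J^*_\theta$ to $[0,1]$ are exactly the nondecreasing upper semicontinuous functions from $[0,1]$ to $[0,1]$.*
2. *Let $\beta$ and $\bar s$ be rational. A function $\varphi:[0,1]\to[0,1]$ is the restriction of the value function of a rational problem if and only if it is nondecreasing and upper semicomputable.*

*In both cases the problems can be chosen so that $J_0$ is constant.*

#### 2.2.1 Discussion of the assumptions

The range $[0,1]$ is a normalisation of utility. The form of $D$ matters. If $D$ is convex, the incentive compatible sequences form a convex set and $J^*$ is concave. If $D$ depends only on the state and $J^*$ is finite everywhere, then $J^*=J_0$ by corollary 3.9 of [11]. The concave case is the one that [11] describes as common in applications.

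The interval $(1,\bar s]$ may be as short as we wish, but claim 2 fails without it. Suppose that $J^*$ is a finite constant on all of $S$. Then it is the largest $v$ for which some $a\in G(0)$ has $u\cdot a\ge(1-\beta)v$ and $v\ge D(a)$. Indeed, an optimal first action at $0$ satisfies these conditions with $v=J^*$, and any action satisfying them can be repeated forever. For rational data this largest $v$ is rational.

## 3 The construction

We shall derive theorem 2.4 from a version with a parameter.

**Theorem 3.1** *Let $\varphi:[0,1]^2\to[0,1]$ be upper semicomputable, and nondecreasing in its second argument. For any $\beta\in(0,1)$ and $\bar s>1$ there is a family of linear one-sector problems of fixed size, with coefficients affine in $\theta$ and with $J_0$ constant, such that*

$$J^*_\theta(s)=\varphi(\theta,s)\quad\text{for all }\theta,s\in[0,1].$$

*If $\beta$, $\bar s$ and $\theta$ are rational, so is the problem.*

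We first show that a one-sector problem can imitate a piecewise affine system in the plane, up to errors in prescribed directions. We then design a planar system that computes correctly in spite of such errors. Finally we program it to check the claim $v\le\varphi(\theta,s)$.

Distances are in the maximum norm, and

$$\varepsilon=10^{-2},\qquad\eta=10^{-3},\qquad\gamma=10^{-5}.$$

### 3.1 Schemes

The errors will lie in one of the two convex cones

$$K_\pm=\{(-\eta\lambda',\pm\lambda):0\le\lambda\le\lambda'\le2\lambda\}.$$

A *scheme* consists of a finite set of *modes*, each with a sign; an *entry mode* and an affine *entry map* $f_0$ of the plane; and finitely many *rules* $(q,P,f,q')$. A rule leads from mode $q$ to mode $q'$, its domain $P$ is a polytope in the plane, and $f$ is an affine map of the plane. We write $K_q$ for the cone with the sign of $q$.

**Definition 3.2** *Let $\kappa>0$. A $\kappa$-run from $w_0=(s,v)$ is a bounded sequence of points $w_t$, together with rules $(q_t,P_t,f_t,q_{t+1})$ for $t\ge1$, such that $q_1$ is the entry mode and*

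$$w_{t+1}-f_t(w_t)\in K_{q_{t+1}}\quad(t\ge0),\qquad \operatorname{dist}(w_t,P_t)\le\kappa\lambda_t\quad(t\ge1).$$

*Here the leak $\lambda_t$ is the absolute value of the second coordinate of $w_{t+1}-f_t(w_t)$. The run is exact if all leaks are zero.*

Thus a rule may be used outside its domain, but only at the price of a much larger leak.

**Lemma 3.3** *For any scheme and any $\kappa>0$, $\beta\in(0,1)$ and $\bar s>1$, there is a linear one-sector problem with $J_0$ constant such that, for $s\in[0,1]$:*

*(i) if $v\in[0,1]$ and there is an exact run from $(s,v)$, then $J^*(s)\ge v$;*

*(ii) if an incentive compatible sequence from $s$ has utility $v$, then $v\in[0,2]$, and there is a $\kappa$-run from $(s',v)$ for some $s'\in[0,s]$.*

*The problem is rational if the scheme, $\beta$ and $\bar s$ are. If the vertices of the domains depend affinely on $\theta\in[0,1]$, and the rest of the scheme is fixed, the coefficients depend affinely on $\theta$.*

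**Proof.** Let $e_1,e_2$ be the unit vectors. For each mode choose a rational linear isomorphism $E_q$ that maps $-e_1$ and $e_2$ into the interior of $K_q$. Fix a rational $\Lambda\in(1,1/\beta)$. Fix a rational square $Q$ containing $f_0([0,1]^2)$ and all the sets $P$ and $f(P)$, for all $\theta$. We shall choose, in this order, a large integer $\bar l$, a small rational $\rho>0$ and a large integer $M$. None depends on $\theta$.

*The problem.* Call the pairs $(q,l)$ with $0\le l\le\bar l$ *cells*, and number them $1,\dots,\bar n$. Take a rational $W>0$ with $W\le(1-\beta)/8$ and $1+(10\bar n+1)W\le\bar s$. The cell $(q,l)$ with number $i$ has the chart

$$\chi_i(w)=(1+10iW,\ 3i)+\rho\,\operatorname{diag}(1,\Lambda^l)\,E_q^{-1}w .$$

We require $\rho$ to be so small that the last term has norm at most $W$ on $Q$. Add a cell $0$, with the identity as its chart.

A *move* consists of a source cell, a domain, a map and a target cell. There are three kinds:

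- the entry move $(0,[0,1]^2,f_0,(q_1,0))$, where $q_1$ is the entry mode;
- a waiting move $((q,l),Q,\mathrm{id},(q,l+1))$ for each $q$ and each $l<\bar l$;
- a rule move $((q,\bar l),P,f,(q',0))$ for each rule.

For each move, and each vertex $w$ of its domain, introduce a technique by

$$(k,p)=\chi_{\rm source}(w),\qquad(y,p')=\chi_{\rm target}(f(w)),\qquad u=p-\beta p'.$$

One may read $p$ as the promise for today and $p'$ as the promise for tomorrow. We have $k,y\in S$, and all four numbers lie in $[0,B]$, where $B=\bar s+3\bar n+1$. Add one technique belonging to no move, with $k=y=p'=0$ and $p=u=B$. It makes $J_0\equiv B/(1-\beta)$.

Let $\mu(a)$ be the minimum, over moves, of the labour assigned to techniques outside the move. Put

$$D(a)=p\cdot a+M\mu(a).$$

This is a minimum of linear functions. The last two claims of the lemma are clear from the formulae.

*Proof of (i).* Insert the waiting moves into the exact run. At each date write the current point as a convex combination of the vertices of the current domain, and let $a_t$ be the weights. Then $k\cdot a_0=s$, $p\cdot a_0=v$, $k\cdot a_{t+1}=y\cdot a_t$ and $p\cdot a_{t+1}=p'\cdot a_t$. The sum in (2.1) telescopes, so $U_t=p\cdot a_t=D(a_t)$.

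*Proof of (ii).* Let $\sigma_t=U_{t+1}-p'\cdot a_t$ be the surplus over the promise. Then $U_t=p\cdot a_t+\beta\sigma_t$, and so

$$0\le M\mu(a_t)\le\beta\sigma_t\le B/(1-\beta). \tag{3.2}$$

At each date choose a move attaining $\mu(a_t)$. For large $M$ we have $B\mu(a_t)\le W$. Normalising the weights on the chosen move gives a point $\hat w_t$ of its domain. The vectors $(k\cdot a_t,p\cdot a_t)$ and $(y\cdot a_t,p'\cdot a_t)$ are within $B\mu(a_t)$ of $\chi_{\rm source}(\hat w_t)$ and $\chi_{\rm target}(f(\hat w_t))$ respectively.

The move at date $0$ is the entry move, because $k\cdot a_0\le1$. Let $i$ be the target at date $t$, and $i'$ the source at date $t+1$. Feasibility gives $\delta_t\equiv y\cdot a_t-k\cdot a_{t+1}\ge0$, and hence $i'\le i$. Now

$$\sigma_t=(p\cdot a_{t+1}-p'\cdot a_t)+\beta\sigma_{t+1}.$$

The bracket is at most $4W$ if $i'=i$, and at most $-1$ if $i'<i$. Since $\sigma$ is bounded, $\sup_t\sigma_t\le4W/(1-\beta)\le1/2$. Then $i'<i$ would give $\sigma_t<0$, contrary to (3.2). So consecutive moves fit together. Also $0\le U_0\le1+W+1/2\le2$.

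Let $\tilde w_t=\chi_{\rm source}^{-1}(k\cdot a_t,U_t)$. This is a bounded sequence. Let $H$, $H'$ and $\dot f$ be the linear parts of $\chi_{\rm source}^{-1}$, $\chi_{\rm target}^{-1}$ and $f$ for the move at date $t$. By (3.2), $B\mu(a_t)\le B\sigma_t/M$, and therefore

$$\tilde w_t=\hat w_t+\sigma_t\big(\beta He_2+O(1/M)\big), \tag{3.3}$$

$$\tilde w_{t+1}=f(\hat w_t)+\sigma_t\big(H'e_2+O(1/M)\big)-\delta_tH'e_1 .$$

The implied constants do not depend on $M$, $t$, $\theta$ or the sequence. With $g=H'e_2-\beta\dot fHe_2$ we obtain

$$\tilde w_{t+1}-f(\tilde w_t)=\sigma_t\big(g+O(1/M)\big)+\delta_tH'(-e_1). \tag{3.4}$$

The last term lies in the cone of the target mode. For the entry, waiting and rule moves respectively, $\rho g$ equals

$$E_{q_1}e_2-\rho\beta\dot f_0e_2,\qquad \Lambda^{-l-1}(1-\beta\Lambda)E_qe_2,\qquad E_{q'}e_2-\beta\Lambda^{-\bar l}\dot fE_qe_2 .$$

For large $\bar l$ and small $\rho$, all three lie in the interior of that cone. For a rule move we have $\rho\beta He_2=\beta\Lambda^{-\bar l}E_qe_2$. So for large $\bar l$, the norm of $\beta He_2$ is also strictly less than $\kappa$ times the absolute value of the second coordinate of $g$.

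For large $M$ these strict conditions survive the terms $O(1/M)$ in (3.3) and (3.4). Now retain only the dates of the entry move and the rule moves. The errors (3.4) between two retained dates lie in a single cone, so their sum does too, and their leaks add. The result is a $\kappa$-run from $(k\cdot a_0,U_0)$. ∎

### 3.2 Programs and their schemes

A *program* acts on a positive integer $n$, the *count*. It has a modulus $R$ and finitely many states, one of them called *start*. For each state and each residue of $n$ modulo $R$, a nonempty finite set of *instructions* is available. An instruction specifies:

- positive integers $b,b'$, with $b$ dividing both $R$ and the residue, and a number $\omega\in\{0,1\}$;
- a *multiplier* $m\in\{1,\frac12,\frac23,\frac32,2\}$;
- possibly one of five *tests*, in which case $\omega=0$;
- the next state.

The correct next count is $n'=(b'/b)n+\omega$.

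We attach a scheme to a program and a parameter $\theta\in[0,1]$. Put

$$h=\frac{5+\theta}{10},\qquad r_0=\frac14+\frac{v+s}{400},\qquad z_0=\gamma\Big(\frac12+\frac{v-s}{100}\Big). \tag{3.5}$$

For each state $c$ there are modes $(c,0),\dots,(c,R)$, of sign $+$. Each instruction $\iota$ is also a mode, of sign $-$. The entry mode is $(\textit{start},0)$, and $f_0(s,v)=(1-\varepsilon\eta z_0,\ \varepsilon r_0)$.

Let $\Delta=\{(X,Y):0\le Y\le X\le1\}$. The domain of each rule below is the set of points of $\Delta$ that are mapped into $\Delta$ and satisfy the stated condition.

| Rule | Change of mode | Image of $(X,Y)$ | Condition |
|---|---|---|---|
| descent | $(c,\varrho)\to(c,\varrho+1)$, reading $R+1$ as $1$ | $(\varepsilon X,\ Y)$ | none |
| turn | $(c,\varrho)\to\iota$, for $\varrho\ge1$ and $\iota$ available at state $c$ and residue $\varrho$ | $(X,\ Y)$ | $Y\ge X/16$ |
| ascent | $\iota\to\iota$ | $(\varepsilon^{-b}X,\ \varepsilon^{b'-b}Y)$ | none |
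| return | $\iota\to(c',0)$, where $c'$ is the next state | $(1-\varepsilon^\omega(1-X),\ \varepsilon^\omega mY)$ | $1-X\le10\gamma\eta Y$ |

Tests 1 to 4 add to the turn the condition $Y\le X/2$, $Y\ge X/2$, $Y\le hX$ or $Y\ge hX$ respectively. Test 5 replaces $10\gamma$ by $\gamma$ in the return. The parameter $\theta$ affects only the vertex $(1,h)$ of the triangles in tests 3 and 4.

The count is stored in the order of magnitude of $Y$. The descents read it and the ascents write the next one. The two real numbers $r_0$ and $z_0$ are stored in the significant digits of $Y$ and in the small gap $1-X$. Every leak widens this gap, and the return inspects it. The signs of the modes limit the total leak, so that the evidence cannot be hidden by shrinking $X$ by a whole factor $\varepsilon$.

Set $C=\varepsilon^{-R}$ and $\kappa=10^{-4}/C$.

**Lemma 3.4** *A $\kappa$-run from $(s,v)\in[0,1]\times[0,2]$ consists of infinitely many rounds $j=1,2,\dots$. Round $j$ has $n_j\ge1$ descents, a turn, $n_j/b$ ascents and a return. Let $m_j,\omega_j$ belong to the instruction chosen at the turn, and let $n'_j$ be the correct next count. Write the point at the turn as $\varepsilon^{n_j}(1-\eta z_j,\ r_j)$. Put $m_0=\omega_0=n'_0=1$ and $L_j=z_{j+1}-\varepsilon^{\omega_j}z_j$. Then:*

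*(a) for $j\ge0$, we have $\frac1{20}\le r_j\le1.01$, $\ 0<z_j\le25$ and $L_j\ge0$;*

*(b) for $j\ge0$, we have $|\varepsilon^{n_{j+1}}r_{j+1}-\varepsilon^{n'_j}m_jr_j|\le2L_j$;*

*(c) for $j\ge1$, we have $z_j\le10\gamma\,\varepsilon^{n'_j-\omega_j}r_j+L_j/4$, with $\gamma$ in place of $10\gamma$ under test 5;*

*(d) under tests 1 to 4 respectively, the inequalities $r_j\le\frac12$, $r_j\ge\frac12$, $r_j\le h$, $r_j\ge h$ hold up to an error of at most $z_{j+1}$.*

**Proof.** Write $w_t=(X_t,Y_t)$. The map of every rule has Lipschitz constant at most $C$, and on its domain it multiplies the first coordinate by at most $C$.

*Step 1: the domains are almost respected.* For $t\ge1$ let $\hat w_t$ be a point of $P_t$ nearest to $w_t$, and let $\xi_t$ be the first coordinate of $f_t(\hat w_t)$. Leaks do not raise $X$. So both $f_t(\hat w_t)$ and $\hat w_{t+1}$ are points of $\Delta$ with first coordinate at most $\xi_t+C\kappa\lambda_t+\kappa\lambda_{t+1}$. Their second coordinates differ by at most this amount, and hence

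$$\lambda_t\le\xi_t+2C\kappa\lambda_t+2\kappa\lambda_{t+1}.$$

Suppose $\lambda_t>2\xi_t$. Then $\lambda_t\le5\kappa\lambda_{t+1}$, and

$$\xi_{t+1}\le C(\lambda_t+\kappa\lambda_{t+1})\le6C\kappa\lambda_{t+1}<\lambda_{t+1}/2 .$$

So the supposition holds at $t+1$ as well, and the leaks grow geometrically. This is impossible in a bounded run. Therefore $\lambda_t\le2\xi_t\le2C(X_t+\kappa\lambda_t)$, which gives $\lambda_t\le3CX_t$ and

$$\operatorname{dist}(w_t,P_t)\le3\cdot10^{-4}X_t .$$

It follows that $|Y_t|\le1.01X_t$ and $X_t\le1.01$ for all $t\ge1$. Moreover $Y_t\ge0.061X_t$ at a turn, and $X_t\ge0.99$ at a return.

*Step 2: scaled variables.* Define a level $l(t)$ which is $0$ just after the entry and just after each return, rises by $1$ in a descent, is unchanged by a turn, and falls by $b$ in an ascent. Write

$$w_t=\varepsilon^{l(t)}\big(1-\eta z(t),\ r(t)\big),\qquad\lambda^*_t=\varepsilon^{-l(t+1)}\lambda_t .$$

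A descent, a turn and an ascent send $r$ to

$$r/\varepsilon+\lambda^*,\qquad r-\lambda^*,\qquad\varepsilon^{b'}r-\lambda^*$$

respectively, and each raises $z$ by an amount in $[\lambda^*,2\lambda^*]$. A return made at level $0$ sends $r$ to $\varepsilon^\omega mr+\lambda$, and $z$ to $\varepsilon^\omega z$ plus an amount in $[\lambda,2\lambda]$. The entry acts in the same way on $(r_0,z_0)$, with $m=\omega=1$. By step 1, $|r|\le1.01$ whenever $z>0$.

*Step 3: one round.* Assume that the preceding return was made at level $0$, with $0<z\le10$, and that it left $r>0$. The entry, regarded as a return, has these properties. Then $z$ remains positive during the round.

Each descent multiplies $r$ by at least $100$, so a turn must occur. The scaled leaks of the preceding return and of the descents add up to at most $2.02+1.01$.

In the turn and in each ascent we have

$$\lambda^*_t\le2\big(r(t)-r(t+1)\big).$$

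This is clear if $r(t)\ge0$. If $r(t)<0$, then $|Y_t|\le\operatorname{dist}(w_t,P_t)\le\kappa\lambda_t$. Hence $|r(t)|\le C\kappa\lambda^*_t\le\lambda^*_t/2$, and the inequality holds again. So these scaled leaks have a sum $\ell\le4.04$.

Thus $z\le10+2(3.03+4.04)<25$, and $1-\eta z\in(0.97,1)$ throughout the round. At the turn this gives $r_j\ge1/20$. Since $X_t\le1.01$, the level is never negative, so a return must occur. Since $X_t\ge0.99$ there, it occurs at level $0$ and with $z\le10$. In particular there were $n_j/b$ ascents.

Let $\bar r,\bar z$ be the values at this return, and $\lambda$ its leak. By step 2 and the condition of the return,

$$\bar z\ge z_j+\ell,\qquad 0\le\varepsilon^{n'_j-\omega_j}r_j-\bar r\le\ell,\qquad \bar z\le10\gamma\bar r+\frac{2\kappa}{\eta}\lambda\le10\gamma\bar r+\frac\lambda4 . \tag{3.6}$$

If $\bar r\le0$, these give $\lambda\ge4\bar z>4\ell\ge4|\bar r|$. So in all cases the return leaves $r>0$, and the induction continues.

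*Step 4: the estimates.* Let $\ell'\ge\lambda$ be the total scaled leak of this return and of the following descents. Then

$$L_j\ge\varepsilon^{\omega_j}\ell+\ell'\ge0,\qquad 0\le\varepsilon^{n_{j+1}}r_{j+1}-\varepsilon^{\omega_j}m_j\bar r\le\ell'.$$

The second relation holds because descents change $Y$ only through leaks. Together with (3.6) these prove (a), (b) and (c). For $j=0$ take $\ell=0$ and $\bar r=r_0$.

Finally, a test at the turn compares $r_j$ with $\frac12(1-\eta z_j)$ or $h(1-\eta z_j)$, with a tolerance of at most $2\kappa\ell$. The total error is at most $z_j+\ell\le z_{j+1}$, which is (d). ∎

### 3.3 The program for $\varphi$

Extend $\varphi$ to $\mathbf R^2$ by projecting both arguments on $[0,1]$. By (3.5), the map

$$(\theta,s,v)\mapsto\Big(r_0,\ \frac{r_0}h,\ \frac{z_0}{\gamma r_0}\Big)$$

is a bijection of $\{r_0>0,\ h>0\}$ onto $(0,\infty)^2\times\mathbf R$, with a rational inverse. Let $\mathcal B$ be the image of the set where $v>\varphi(\theta,s)$. It is effectively open. It is also closed under increases of the third coordinate, since these raise $v$, lower $s$ and leave $\theta$ fixed.

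Let $\Sigma$ be the set of numbers $2^i3^{i'}$ in $[1,3)$, with $i,i'\in\mathbf Z$. It is dense in $[1,3]$ and has one element for each $i$. Any element can be reached from any other, without leaving $\Sigma$, by the multipliers $\frac12,\frac23,\frac32,2$. For $\alpha\in\Sigma^5$ with $\alpha_2<\alpha_1$ and $\alpha_4<\alpha_3$, let

$$\mathrm{Box}(\alpha)=\Big(\frac1{2\alpha_1},\frac1{2\alpha_2}\Big)\times\Big(\frac1{\alpha_3},\frac1{\alpha_4}\Big)\times(\alpha_5,\infty).$$

For $r>0$, the point $(r,r/h,z/\gamma r)$ lies outside this box if and only if at least one of the following holds:

$$\alpha_1r\le\tfrac12,\qquad\alpha_2r\ge\tfrac12,\qquad\alpha_3r\le h,\qquad\alpha_4r\ge h,\qquad z\le\gamma\alpha_5r. \tag{3.7}$$

Let $\mathcal E$ be the set of $\alpha$ for which the closure of $\mathrm{Box}(\alpha)$ lies in $\mathcal B$.

**Lemma 3.5** *Let $\theta\in[0,1]$, $r\in[0.24,0.27]$ and $z\ge0.49\gamma$. If $(r,r/h,z/\gamma r)\in\mathcal B$, this point lies in $\mathrm{Box}(\alpha)$ for some $\alpha\in\mathcal E$.*

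**Proof.** The point $(r,r/h,2.9)$ corresponds to $v-s\ge19$ and $v+s\ge-4$, so it has $v>1$ and belongs to $\mathcal B$. We may therefore lower the third coordinate of our point to $2.9$ if it is larger. The resulting point lies in the open set $\mathcal B\cap\big((\frac16,\frac12)\times(\frac13,1)\times(1,3)\big)$. The claim follows from the density of $\Sigma$ and the upward closure of $\mathcal B$. ∎

A *counter machine* has finitely many states and finitely many counters with nonnegative integer values. Each step is determined by the state and by which counters are zero. It changes at most one counter, by one unit, and never lowers a zero counter. Such machines can carry out any algorithm (Minsky [10]).

We use a machine $\Pi$ that starts with zero counters and has a step defined in every configuration. Some of its states are *marked*, and some carry a label $(i,m)$, with $i\in\{1,\dots,5\}$ and $m$ a multiplier. Let $\alpha_i(\nu)$ be the product of the numbers $m$ over those of the first $\nu$ steps taken from a state labelled $(i,m)$. We say that $\Pi$ *reports* $\alpha(\nu)$ at time $\nu$ if its state after $\nu$ steps is marked. We choose $\Pi$ so that:

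- $\alpha(\nu)\in\Sigma^5$ for all $\nu$;
- every $\alpha\in\mathcal E$ is reported;
- if $\alpha$ is reported at time $\nu$, the closed $\varepsilon^\nu$-neighbourhood of $\mathrm{Box}(\alpha)$ lies in $\mathcal B$.

To see that this is possible, note that such a neighbourhood lies in $\mathcal B$ if and only if its compact bottom face does. Hence the pairs $(\alpha,\nu)$ with this property can be enumerated, and every $\alpha\in\mathcal E$ occurs in one. For each pair in turn, the machine steers the five products to $\alpha$, waits at least $\nu$ steps, and visits a marked state.

Let $\Pi$ have $d$ counters. Take primes $\pi_0<\pi_1<\dots<\pi_d<\pi$, and let $R$ be their product. Write $n^+$ for the number obtained from $n$ by replacing every factor $\pi_0,\dots,\pi_d$ by $\pi$. Call $n$ *clean* if $n^+=n$.

The program is as follows. Unless we say otherwise, an instruction leaves the count unchanged, has multiplier $1$ and has no test.

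1. In the state *start*, go to *end* if $n$ is not clean. Otherwise choose any $i\in\{1,\dots,5\}$ and remember it.
2. Put $\Pi$ in its initial state, and regard the exponent of $\pi_l$ in $n$ as counter $l$. While $\pi$ divides $n$, execute one step of $\Pi$ by one instruction. This replaces a factor $\pi$ by $\pi_l$ to raise counter $l$, a factor $\pi\pi_l$ by $\pi_0^2$ to lower it, and a factor $\pi$ by $\pi_0$ if no counter changes. If the state of $\Pi$ has the label $(i,m)$, for the chosen $i$, the instruction has multiplier $m$. When $\pi$ no longer divides $n$, record whether the state of $\Pi$ is marked. Then replace the factors $\pi_0,\dots,\pi_d$ by $\pi$, one at a time, until $n$ is clean.
3. If the recorded state was marked, execute one instruction with test $i$.
4. Repeat stage 2 with $1/m$ in place of $m$, and go to *end*.
5. In the state *end*, add one to the count and go to *start*. This is the only instruction with $\omega=1$.

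Only finitely many states are needed, and all the divisibility conditions depend on $n$ modulo $R$. Define the *rank* of a state and a count to be $n$ at *start* and *end*, and $n^+$ elsewhere. Call an execution *correct* if each count is the correct successor of the one before. The program has three properties.

**(P1)** For any state and count, the rank is at least the count, and a correctly executed instruction does not lower the rank. Indeed, the replacements preserve $n^+$, and stage 4 finishes only with a clean count.

**(P2)** A correct execution from any state and any count reaches *end*, because each loop uses up prime factors.

**(P3)** A correct execution from $(\textit{start},1)$ consists of *cycles* $N=1,2,\dots$, from $(\textit{start},N)$ to $(\textit{end},N)$, during which the rank is $N$. The product of the multipliers used so far always lies in $(\frac13,3)$, and it is $1$ at the beginning of each cycle. Let $\nu$ be the exponent of $\pi$ in $N$. Cycle $N$ contains a test if and only if $N$ is clean and $\Pi$ reports at time $\nu$. At that test the count is $N$ and the product is $\alpha_i(\nu)$.

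### 3.4 Proof of the theorems

Consider the scheme of this program. Theorem 3.1 will follow from the next two lemmata. In a correct execution, $\Gamma_j$ denotes the product of the multipliers used before round $j$, with $\Gamma_0=\Gamma_1=1$.

**Lemma 3.6** *If $s,v\in[0,1]$ and $v\le\varphi(\theta,s)$, there is an exact run from $(s,v)$.*

**Proof.** Follow a correct execution, with no leaks. In a round $j$ of cycle $N$ we have $z=\varepsilon^Nz_0$ and $r_j=\Gamma_jr_0\in(\frac1{12},0.77)$. During the round $0<r(t)\le r_j$. So all points lie in $\Delta$, and $Y\ge X/16$ at the turn. At the return $Y\ge\varepsilon^N/12$, because $n'_j-\omega_j\le N$. Since $z_0\le0.51\gamma<10\gamma/12$, the condition of the return holds.

It remains to choose $i$ in a cycle $N$ that has a test. Let $\alpha=\alpha(\nu)$. The point $(r_0,r_0/h,z_0/\gamma r_0)$ is not in $\mathcal B$, so its distance from $\mathrm{Box}(\alpha)$ exceeds $\varepsilon^\nu$. Hence one of the following holds:

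$$\alpha_1r_0<\tfrac12-\varepsilon^\nu,\quad\alpha_2r_0>\tfrac12,\quad\alpha_3r_0<h(1-\varepsilon^\nu),\quad\alpha_4r_0>h,\quad z_0<\gamma\alpha_5r_0 .$$

Choose the corresponding $i$. Since $0<\eta z\le\varepsilon^N\le\varepsilon^\nu$, test $i$ is passed. ∎

**Lemma 3.7** *If there is a $\kappa$-run from $(s,v)\in[0,1]\times[0,2]$, then $v\le\varphi(\theta,s)$.*

**Proof.** We use (a) to (d) of lemma 3.4.

*Step 1: the execution is correct.* Say that there is a *miscount* at $j\ge0$ if $n_{j+1}\ne n'_j$. By (a), the left side of (b) is at least $(0.05-0.0202)\varepsilon^{n_{j+1}}$ if $n_{j+1}<n'_j$, and at least $(0.025-0.0101)\varepsilon^{n'_j}$ if $n_{j+1}>n'_j$. So a miscount implies

$$z_{j+1}\ge L_j\ge\frac1{200}\,\varepsilon^{\min(n_{j+1},\,n'_j)}. \tag{3.8}$$

Let $N_j$ be the rank in round $j\ge1$, and call the round *overdrawn* if $z_j\ge100\gamma\varepsilon^{N_j}$. By (3.8) and (P1), a miscount at $j$ makes round $j+1$ overdrawn.

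Suppose that round $j$ is overdrawn. If its state is not *end*, then $z_{j+1}\ge z_j$. If its state is *end*, then (c) gives $z_j\le0.101z_j+L_j/4$, so that $z_{j+1}\ge L_j\ge3z_j$. In either case round $j+1$ is overdrawn: by (P1) if there is no miscount, and by (3.8) if there is one.

From then on $z_j$ is positive, nondecreasing and bounded, and it at least triples at every visit to *end*. So *end* is visited only finitely often. Eventually, then, $L_j=z_{j+1}-z_j$, and $L_j\to0$. By (c) the counts $n'_j$ are bounded, so by (3.8) there are only finitely many miscounts. But then (P2) forces infinitely many visits to *end*, a contradiction.

We conclude that no round is overdrawn and that there is no miscount. In particular (P3) applies.

*Step 2: the stored numbers converge.* Put $N_0=0$, $\tilde z_j=\varepsilon^{-N_j}z_j$ and $\tilde r_j=r_j/\Gamma_j$. Since $N_{j+1}=N_j+\omega_j$,

$$\tilde z_{j+1}-\tilde z_j=\varepsilon^{-N_{j+1}}L_j\ge0,$$

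and $\tilde z_j<100\gamma$ by step 1. From (b), $\Gamma_{j+1}>1/3$ and $n_{j+1}\le N_{j+1}$ we get

$$|\tilde r_{j+1}-\tilde r_j|\le6\,\varepsilon^{-n_{j+1}}L_j\le6(\tilde z_{j+1}-\tilde z_j).$$

So $(\tilde r_j,\tilde z_j)$ has a limit $(r_\infty,z_\infty)$, and

$$|r_\infty-r_0|\le6(z_\infty-z_0)\le0.006. \tag{3.9}$$

By (3.5), $r_\infty\in[0.24,0.27]$ and $z_\infty\ge0.49\gamma$. Also $z_j\to0$, since $N_j\to\infty$.

*Step 3: the limit passes every test.* Let $\alpha\in\mathcal E$ be reported at time $\nu$. There are infinitely many clean $N$ in which $\pi$ has exponent $\nu$, and the same $i$ is chosen in infinitely many of these cycles. In their test rounds $r_j=\alpha_i\tilde r_j$.

If $i\le4$, we pass to the limit in (d). If $i=5$, then (c) reads $\tilde z_j\le\gamma\alpha_5\tilde r_j+(\tilde z_{j+1}-\tilde z_j)/4$, and we pass to the limit here. In both cases $(r_\infty,z_\infty)$ satisfies the $i$-th inequality of (3.7).

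By lemma 3.5, the point $(r_\infty,r_\infty/h,z_\infty/\gamma r_\infty)$ is not in $\mathcal B$. Thus $v_\infty\le\varphi(\theta,s_\infty)$, where $(s_\infty,v_\infty)$ corresponds to $(r_\infty,z_\infty)$ through (3.5).

In passing from $(s,v)$ to $(s_\infty,v_\infty)$, the difference $v-s$ rises by $100(z_\infty-z_0)/\gamma$. By (3.9) the sum $v+s$ changes by at most $2400(z_\infty-z_0)$, which is no larger. Hence $v\le v_\infty$ and $s_\infty\le s$, and

$$v\le v_\infty\le\varphi(\theta,s_\infty)\le\varphi(\theta,s).\qquad∎$$

**Proof of theorem 3.1.** Apply lemma 3.3 to the scheme. Part (i) and lemma 3.6 give $J^*_\theta(s)\ge\varphi(\theta,s)$. By part (ii) and lemma 3.7, the utility of any incentive compatible sequence from $s$ is at most $\varphi(\theta,s')$ for some $s'\le s$, and so at most $\varphi(\theta,s)$. ∎

**Proof of theorem 2.4.** Claim 2 follows from lemma 2.3 and from theorem 3.1, applied at $\theta=0$ to a function that does not depend on $\theta$.

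For claim 1, let $(s_i,v_i)_{i\ge0}$ be an effective list of $\mathbf Q\times(\mathbf Q\cap[0,1])$. Let $O_i$ be the open set of $\theta$ for which the fractional part of $4^i\theta$ exceeds $1/2$. Define

$$\varphi(\theta,s)=\inf\big(\{1\}\cup\{v_i:\theta\in O_i,\ s<s_i\}\big).$$

This function is nondecreasing in $s$. It is upper semicomputable, because $v>\varphi(\theta,s)$ holds if and only if either $v>1$, or some $i$ has $\theta\in O_i$, $s<s_i$ and $v>v_i$.

Let $\psi:[0,1]\to[0,1]$ be nondecreasing and upper semicontinuous. Choose the $(i+1)$-th digit of $\theta$ in base $4$ to be $2$ if $\psi\le v_i$ on $[0,1]\cap(-\infty,s_i)$, and $1$ otherwise. Then $\theta\in O_i$ exactly in the first case, so $\varphi(\theta,\cdot)\ge\psi$. Conversely, let $v$ be rational with $\psi(s)<v<1$. There is a rational $s'>s$ such that $\psi\le v$ below $s'$, and so $\varphi(\theta,s)\le v$. Thus $\varphi(\theta,\cdot)=\psi$, and theorem 3.1 gives the required family. ∎

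## 4 Finite Horizon Approximations

Two numerical methods are proposed in [11]. One is the truncation $J^{n,*}$. The other is iteration of the operator

$$(TJ)(s)=\sup\{u\cdot a+\beta J(y\cdot a):a\in G(s),\ J(s)\ge D(a)\}.$$

By theorem 3.6 of [11], $T^nJ_0$ decreases pointwise to $J^*$. Without the incentive constraint, truncation has an error of order $\beta^n$. With the constraint, neither method has a computable rate, even if the rate is allowed to depend on the problem and on the state.

**Theorem 4.1** *For any rational $\beta\in(0,1)$ and $\bar s>1$ there is a rational linear one-sector problem with the following properties. On $[0,1]$ the function $J^*$ is a constant that is not computable. For every computable nonincreasing sequence of positive rationals $\delta_n\to0$, and all sufficiently large $n$,*

$$J^{n,*}(s)-J^*(s)>\delta_n\quad\text{and}\quad(T^nJ_0)(s)-J^*(s)>\delta_n\qquad\text{for all }s\in[0,1].$$

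**Proof.** We use Chaitin's number $\Omega\in(0,1)$ ([4]; see [6, chapter 6]). It is the limit of a computable increasing sequence of rationals. It belongs to only finitely many members of any computable sequence of rational intervals of finite total length. In particular it is not computable.

The constant $1-\Omega$ is upper semicomputable. Take the rational problem constructed for it in section 3, in which $J_0$ is a rational constant.

The pair $(s,v)$ satisfies $v\le(T^{n+1}J_0)(s)$ if and only if there are $a\in G(s)$ and $v'$ with

$$D(a)\le(T^nJ_0)(s),\qquad v'\le(T^nJ_0)(y\cdot a),\qquad v\le u\cdot a+\beta v'.$$

By induction, $T^nJ_0$ is nondecreasing in $s$, and its hypograph is a finite union of rational polyhedra that can be computed from $n$. The same holds for $J^{n,*}$, by the proof of lemma 2.3. It therefore suffices to consider $s=0$.

Let $g_n$ denote either $J^{n,*}(0)$ or $(T^nJ_0)(0)$. This is a computable sequence of rationals decreasing to $1-\Omega$. Compute $n_1<n_2<\cdots$ with $\delta_{n_i}\le2^{-i}$. If $g_n-(1-\Omega)\le\delta_n$ for some $n$ with $n_i\le n<n_{i+1}$, then

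$$\Omega\in[\,1-g_{n_{i+1}},\ 1-g_{n_{i+1}}+2^{-i}\,].$$

This can happen for only finitely many $i$, and so for only finitely many $n$. ∎

No other method can guarantee even a crude accuracy on this class.

**Corollary 4.2** *Fix a rational $\beta\in(0,1)$ and a rational $\bar s>1$. No algorithm can distinguish the rational linear one-sector problems with $J^*\equiv0$ on $[0,1]$ from those with $J^*\equiv1$ on $[0,1]$.*

**Proof.** Let $\varphi(\theta,s)=0$ if $\theta>0$ and $|1/\theta-n|<1/2$ for some $n$ such that the $n$-th Turing machine halts. Let $\varphi=1$ otherwise. This function is upper semicomputable. Applied to the problems of theorem 3.1 with $\theta=1/n$, such an algorithm would decide the halting problem. ∎

## 5 Conclusions

The theory of [11] gives two general facts about the value function: it is upper semicontinuous, and it can be approximated from above. In the linear one-sector model free disposal adds monotonicity. We have shown that, outside an arbitrarily short interval of states, these facts are a complete description of the finite value functions that can occur. The reason is that the continuation value acts as a second variable, even though it is absent from the state space, and two variables are enough to compute.

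Our examples use a large number of techniques and exactly chosen coefficients. We make no claim about generic problems, or about the resource game of [2]. The examples do show that any finer regularity theorem or error bound for these problems needs an assumption beyond a scalar state, free disposal, discounting, and piecewise linear concave primitives.
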